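# Gaussian Mixture Fitting with Many Components: Spurious Minima and Optimization Landscape

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether fitting more components than necessary removes the bad local optima of the Gaussian mixture likelihood. Overparameterization is known to help for well-separated mixtures and, with learned weights, on the line. We show that it can fail in every dimension above one. There is a fixed mixture of nine Gaussians in the plane whose population loss has a spurious local minimum for every number $K\ge9$ of fitted components, even with learned weights. Neither the loss at this minimum nor the region in which EM is trapped depends on $K$.

We then prove that many components do help when the data density is smooth relative to their bandwidth. For any positive $\beta$-smooth density on the $d$-dimensional torus, and a suitable bandwidth, every local minimizer of the equal-weight loss has KL error $O(K^{-2\beta/(2\beta+d)})$. Gradient descent attains this error from almost every initialization.

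## 1 Introduction

Gaussian mixtures are fitted by maximum likelihood in clustering, density estimation and empirical Bayes, usually with the EM algorithm (Dempster et al., 1977). Given unlimited data from a density $p$, the problem is

$$
\min_{w,x}\ \mathrm{KL}\Big(p\,\Big\|\,\sum_{j=1}^K w_j\,\varphi_h(\cdot-x_j)\Big),\tag{1}
$$

where $\varphi_h$ is the density of $\mathcal N(0,h^2I_d)$. The weights are either free or frozen at $1/K$. In the second case, (1) maximizes the log-likelihood of a kernel density estimate with movable centers.

Srebro (2007) asked whether (1) has spurious local minima when $p$ is itself a mixture. For two balanced components, EM converges globally (Xu et al., 2016; Daskalakis et al., 2017). For three or more, Jin et al. (2016) found spurious minima, with equal weights and $K$ equal to the true number of components.

The usual remedy is to enlarge the model (Dasgupta and Schulman, 2007; Xu et al., 2018). Overparameterized gradient EM converges globally when the truth is one Gaussian (Xu et al., 2024). It also converges from random initialization when the truth is well separated (Zhou et al., 2025). A recent preprint (arXiv:2612.34252) treats EM with free weights on the line. Its Proposition 3.1 shows that a suboptimal stationary point has fewer distinct means than the truth, and that the mixture gradient has positive curvature at each of them.

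These results leave a basic question. *Without separation, and in dimension at least two, does a sufficiently large $K$ make every local minimum optimal, or nearly so?* To our knowledge this has remained open. We prove three results.

(1) The answer is no. One nine-component mixture in the plane has a spurious minimum with the same positive loss for all $K\ge9$. In dimension $d$, the loss can be of order $d$.

(2) EM started near this minimum never escapes. This holds for both the population and the sample algorithm, uniformly in $K$.

(3) For equal weights and a smooth positive density on the torus, the answer is yes in every dimension, with an explicit rate. The density need not be a mixture, log-concave or unimodal.

## 2 Preliminaries

### 2.1 The Mixture Loss

On $\mathbb R^d$ we take $h=1$, write $\varphi=\varphi_1$, and let $p$ be a finite Gaussian mixture. For a compactly supported probability measure $\mu$, define

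$$
q_\mu=\varphi*\mu,\qquad L(\mu)=\mathrm{KL}(p\|q_\mu),\qquad G_\mu(x)=\int\varphi(z-x)\frac{p(z)}{q_\mu(z)}\,dz .
$$

Up to an additive constant, $G_\mu$ is the gradient function of Lindsay (1983). For $\mu=\sum_jw_j\delta_{x_j}$ with positive weights, one EM step is

$$
x_j\leftarrow x_j+\nabla\log G_\mu(x_j),\qquad w_j\leftarrow w_jG_\mu(x_j).\tag{2}
$$

Equal-weight EM omits the second update. Sample EM replaces $p(z)\,dz$ by the empirical measure. Each version monotonically increases its own likelihood.

### 2.2 Smoothness Conditions

On $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, the kernel $\varphi_h$ is the wrapped Gaussian. We write

$$
q_x=\frac1K\sum_{j=1}^K\varphi_h(\cdot-x_j),\qquad L_h(x)=\mathrm{KL}(p\|q_x).
$$

**Assumption 2.1.** The density $p$ on $\mathbb T^d$ satisfies $\|\log p\|_{C^\beta}\le B$ for an integer $\beta\ge2$.

We call $x$ *stable* if

$$
\nabla_{x_j}L_h(x)=0\quad\text{and}\quad \operatorname{tr}\nabla^2_{x_j}L_h(x)\ge0\qquad\text{for every }j.\tag{3}
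$$

Every second-order stationary point, and hence every local minimizer, is stable.

### 2.3 Lemma on the Gradient Function

Let $\mathcal P(U)$ denote the compactly supported probability measures on $U$. The following is the standard optimality certificate for mixtures, restricted to a subset.

**Lemma 2.2.** If $\mu\in\mathcal P(U)$ and $G_\mu\le1$ on $U$, then $\mu$ is the unique minimizer of $L$ over $\mathcal P(U)$.

*Proof.* For $\nu\in\mathcal P(U)$, Jensen's inequality gives

$$
L(\nu)-L(\mu)=-\int p\log\frac{q_\nu}{q_\mu}\ \ge\ -\log\int G_\mu\,d\nu\ \ge\ 0 .
$$

Equality forces $q_\nu=q_\mu$, and therefore $\nu=\mu$. ∎

The certificate does not involve the number of atoms of $\nu$. This allows one example to cover all $K$.

## 3 Main Result

**Theorem 3.1 (Spurious minima for every $K$).** There exist a mixture $p$ of nine unit-covariance Gaussians in $\mathbb R^2$, a measure $\mu^\circ$ uniform on six points, and a union $U$ of disjoint closed discs centered at those points, such that

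$$
\Delta:=L(\mu^\circ)>0\qquad\text{and}\qquad L(\nu)>\Delta\quad\text{for all }\nu\in\mathcal P(U)\setminus\{\mu^\circ\}.
$$

Consequently:

**(A)** For every $K\ge9$, problem (1) with free weights has a local minimizer with all weights positive and loss $\Delta$. Its global minimum is zero.

**(B)** For every $K$ divisible by six, problem (1) with equal weights has a local minimizer with loss $\Delta$. Its global minimum tends to zero as $K\to\infty$.

Appendix A contains the proof. We place all means close together. In this regime, likelihood maximization matches moments one order at a time (Katsevich and Bandeira, 2023; Fan et al., 2023), and $G_\mu-1$ is approximately a polynomial with double zeros at the fitted means.

On the line, the lowest-degree polynomial with prescribed double zeros is a multiple of a square. In the plane, it can have a strict local maximum at every prescribed point and still be positive elsewhere. A new component at a distant location would then improve the fit, while every local split makes it worse.

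### 3.1 Higher Dimensions

**Corollary 3.2.** For every integer $1\le m\le d/2$, there is a mixture of $9^m$ Gaussians in $\mathbb R^d$ whose free-weight loss has a local minimum of value $m\Delta$ for every $K\ge9^m$.

The proof is in Appendix D. Thus nine true components suffice in every dimension $d\ge2$, and no dimension-free constant bounds the loss at such minima.

### 3.2 Behavior of EM

The minima in Theorem 3.1(A) are not strict, since weight can be exchanged between coinciding components. A component whose weight has been reduced to zero could also be relocated at no cost. The next theorem shows that EM cannot exploit these flat directions.

**Theorem 3.3 (EM is trapped).** In the example of Theorem 3.1, there is $\tau>0$ with the following property. For any $K$, start free-weight or equal-weight EM with all means in $U$ and $L<\Delta+\tau$. Then all means stay in $U$, so every iterate has $L\ge\Delta$.

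The same holds for sample EM, simultaneously for all $K$ and all such initializations, on an event whose probability tends to one with the sample size.

See Appendix B for the proof.

## 4 Upper Bound When the Density Is Smooth

The density in Theorem 3.1 varies on the scale of a single component. The landscape is different when the components are narrow relative to the variation of $p$.

**Theorem 4.1 (All stable points are accurate).** Under Assumption 2.1, there are constants $h_0,C>0$, depending only on $(d,\beta,B)$, such that the following holds. If $h\le h_0$ and $K\ge Ch^{-d-2}$, then every stable point $x$ satisfies

$$
\mathrm{KL}(p\|q_x)\le C\Big(h^{2\beta}+\frac1{Kh^d}\Big).\tag{4}
$$

Appendix C contains the proof. Terms of these two types are familiar from results showing that a good mixture *exists* (Li and Barron, 1999; Kruijer et al., 2010). Theorem 4.1 applies to all local minimizers. Its main step shows that a stable configuration cannot crowd its components into one region and leave another poorly covered.

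**Corollary 4.2 (Global convergence).** Let $h=K^{-1/(2\beta+d)}$, with $K$ sufficiently large. Run gradient descent on $L_h$ with a fixed step size below $1/\sup_x\|\nabla^2L_h(x)\|$. For almost every initialization, the iterates converge to a point $x$ with

$$
\mathrm{KL}(p\|q_x)\le CK^{-2\beta/(2\beta+d)}.
$$

## 5 Lower Bound for the KL Error

**Proposition 5.1.** There is $B=B(\beta)$ such that, for every sufficiently small $h$, some density $p$ satisfying Assumption 2.1 has

$$
\mathrm{KL}(p\|\varphi_h*\mu)\ge c\,h^{2\beta}\big/\log^\beta(1/h)
$$

for every mixing distribution $\mu$. Here $c>0$ depends only on $\beta$.

This proposition and Corollary 4.2 are proved in Appendix D. Once $K\ge h^{-d-2\beta}$, the worst local minimum and the global minimum therefore have the same worst-case error over the class, up to a logarithmic factor.

## 6 Comparison with Earlier Results

| Data density | Fitted model | Conclusion | Source |
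|---|---|---|---|
| Mixture with $K_*\ge3$ components | Equal weights, $K=K_*$ | Spurious minima can occur | Jin et al. (2016) |
| Well-separated mixture | Free weights, overparameterized | Convergence from random initialization | Zhou et al. (2025) |
| Mixture on the line | Free weights | Global convergence of EM | arXiv:2612.34252 |
| One mixture with $K_*=9$, $d\ge2$ | Free weights, any $K\ge9$ | Spurious minimum with fixed loss | Theorem 3.1, Corollary 3.2 |
| Smooth positive density on $\mathbb T^d$ | Equal weights, $K\gtrsim h^{-d-2}$ | All local minima satisfy (4) | Theorem 4.1 |

## 7 Conclusion

No amount of overparameterization removes all spurious minima of the Gaussian mixture likelihood in dimension two or higher. For smooth positive densities on the torus and narrow equal-weight components, it does make every local minimum accurate.

The constant $\Delta$ comes from a perturbative construction and has not been optimized. We do not estimate how often random initialization enters the trap. Theorem 4.1 concerns the population loss, and we do not claim that its dependence on $K$ is sharp. All covariances are fixed throughout.

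# Appendix

## A Proof of Theorem 3.1

### A.1 A Quintic with Six Local Maxima

Let $\Gamma$ be the group generated by rotation through $2\pi/3$ and reflection in the first axis. Its homogeneous invariant polynomials of degree at most five are the multiples of

$$
b_0=1,\quad b_2=x_1^2+x_2^2,\quad b_3=x_1^3-3x_1x_2^2,\quad b_4=b_2^2,\quad b_5=b_2b_3 .
$$

Note that $b_m(t,0)=t^m$. Define

$$
f=b_5-8b_4-11b_3+162b_2-864 .
$$

Then $f(t,0)=(t-4)^2(t+3)^2(t-6)$. Both $f$ and $\nabla f$ vanish at $(4,0)$ and $(-3,0)$, and direct differentiation gives

$$
\nabla^2f(4,0)=\operatorname{diag}(-196,-180),\qquad \nabla^2f(-3,0)=\operatorname{diag}(-882,-54).\tag{5}
$$

On the other hand, $f(7,0)=900>0$.

Put $M=\{0,2,3,4\}$, and consider the four functionals

$$
F\mapsto F(4,0),\quad F(-3,0),\quad \partial_1F(4,0),\quad \partial_1F(-3,0).\tag{6}
$$

They are linearly independent on $\operatorname{span}\{b_m:m\in M\}$. Indeed, an element annihilated by all four restricts to a multiple of $(t-4)^2(t+3)^2$ on the axis. This quartic has linear coefficient $24$, whereas the restriction has no linear term, so the element is zero.

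Let $(\lambda_m)_{m\in M}$ be the linear combinations of (6) dual to $(b_m)_{m\in M}$. Set $TF=F-\sum_{m\in M}(\lambda_mF)\,b_m$. Then

$$
Tb_m=0\quad(m\in M),\qquad Tb_5=Tf=f.\tag{7}
$$

### A.2 The Ground Truth

Let $\sigma_t$ be uniform on the three-point orbit of $(t,0)$. Consider

$$
\mu=\tfrac12\sigma_4+\tfrac12\sigma_{-3},\qquad P=a_1\sigma_{t_1}+a_2\sigma_{t_2}+\eta\,\sigma_7,\qquad \delta_m=\int b_m\,d(P-\mu).
$$

By the independence of (6), the map $(a_1,a_2,t_1,t_2)\mapsto\delta=(\delta_m)_{m\in M}$ has invertible Jacobian at $(\frac12,\frac12,4,-3)$. For small $(\eta,\delta)$, the inverse function theorem therefore gives $(a_1,a_2,t_1,t_2)$ as a smooth function of $(\eta,\delta)$.

At $\delta=0$, the locations $t_1,t_2$ are within $O(\eta)$ of double zeros of $f$. Hence

$$
\delta_5=\int f\,dP=900\eta+O(\eta^2).
$$

Fix a small $\eta>0$ for which this number, denoted $\kappa$, is positive. For $\delta$ in a fixed neighborhood of zero, $P$ is a positive measure with nine atoms in $\{|x|\le8\}$, and $\delta_5=\kappa+O(|\delta|)$.

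For a small $\varepsilon>0$, let $\mu^\circ$ be the image of $\mu$ under $x\mapsto\varepsilon x$, and put

$$
p=\int\varphi(\cdot-\varepsilon\theta)\,dP(\theta),\qquad q=q_{\mu^\circ},\qquad g(x)=G_{\mu^\circ}(\varepsilon x)-1 .
$$

We will choose $\delta$ so that $\mu^\circ$ is exactly stationary. This choice will also give $P$ total mass one.

### A.3 Exact Stationarity

For a function of $(x,z)$, write $O(\varepsilon^k)$ if it and its first two $x$-derivatives are bounded by $C\varepsilon^ke^{C|z|}$ on $|x|\le8$. Constants are uniform over the fixed neighborhood of $\delta$. Products of these envelopes are integrable against $\varphi$.

Let $e_x(z)$ be the average of $\varphi(z-\varepsilon\gamma x)/\varphi(z)$ over $\gamma\in\Gamma$. Averaging the Hermite expansion

$$
\frac{\varphi(z-\varepsilon x)}{\varphi(z)}=\sum_\alpha\varepsilon^{|\alpha|}\frac{x^\alpha\,\mathrm{He}_\alpha(z)}{\alpha!}
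$$

and applying Taylor's theorem in $\varepsilon$ gives

$$
e_x(z)=\sum_{m\in M\cup\{5\}}\varepsilon^mb_m(x)H_m(z)+O(\varepsilon^6).\tag{8}
$$

Each $H_m$ is a nonzero combination of Hermite polynomials of degree exactly $m$. Thus the $H_m$ are orthogonal in $L^2(\varphi)$.

Set $D=(p-q)/\varphi$ and $Q=q/\varphi$. Both are $\Gamma$-invariant, so for standard Gaussian $Z$,

$$
g(x)=\mathbb E\big[e_x(Z)D(Z)/Q(Z)\big].\tag{9}
$$

We have $1/Q=1+O(\varepsilon)$. Write $y_m=\varepsilon^m\delta_m$ for $m\in M$. With $\lambda_m$ acting on the variable $x$, equation (8) gives

$$
D=\sum_{m\in M}y_mH_m+\varepsilon^5\delta_5H_5+O(\varepsilon^6),\qquad \lambda_me=\varepsilon^m\big(H_m+O(\varepsilon)\big).
$$

Substituting in (9) and using orthogonality,

$$
\varepsilon^{-m}\lambda_mg=\|H_m\|^2y_m+O(\varepsilon|y|+\varepsilon^6).
$$

The continuous map

$$
y\longmapsto\Big(y_m-\frac{\varepsilon^{-m}\lambda_mg}{\|H_m\|^2}\Big)_{m\in M}
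$$

therefore has norm at most $C_1(\varepsilon|y|+\varepsilon^6)$. On the ball $|y|\le2C_1\varepsilon^6$ we have $|\delta|\le2C_1\varepsilon^2$. For small $\varepsilon$, the map is thus defined on this ball and sends it into itself. Brouwer's theorem gives a fixed point, at which $\lambda_mg=0$ for all $m\in M$.

All four functionals (6) now vanish on $g$. By symmetry, $G_{\mu^\circ}=1$ and $\nabla G_{\mu^\circ}=0$ at all six atoms. Moreover, $\int p=\int G_{\mu^\circ}\,d\mu^\circ=1$, so $p$ is a probability density.

### A.4 Curvature at the Fitted Means

At the fixed point, $D=\varepsilon^5\kappa H_5+O(\varepsilon^6)$ and $g=Tg$. Equations (7) and (8) give $Te=\varepsilon^5fH_5+O(\varepsilon^6)$. Applying $T$ to (9), we obtain

$$
g=\varepsilon^{10}\big(\kappa\|H_5\|^2f+O(\varepsilon)\big)\qquad\text{in }C^2(\{|x|\le8\}).
$$

By (5), we can fix $\varepsilon$ so small that $\nabla^2G_{\mu^\circ}$ is negative definite at the six atoms. Choose $a,\rho>0$ such that the closed discs of radius $\rho$ about the atoms are disjoint and, on their union $U$,

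$$
\nabla^2\log G_{\mu^\circ}\preceq-2aI.\tag{10}
$$

Then $G_{\mu^\circ}\le1$ on $U$, and Lemma 2.2 applies. Since $G_{\mu^\circ}$ is not constant, $p\ne q$, so $\Delta>0$.

For (A) and (B), represent $\mu^\circ$ with $K$ components by dividing the weight of each atom among coinciding means. Every nearby parameter vector defines a measure in $\mathcal P(U)$, so this representation is a local minimizer. With free weights and $K\ge9$, the model contains $p$. With equal weights, rounding the true weights to multiples of $1/K$ gives a loss tending to zero. ∎

## B Proof of Theorem 3.3

The set $\mathcal P(U)$ is weakly compact. For $x\in U$ and $\nu\in\mathcal P(U)$, the functions $\log(p/q_\nu)(z)$ and $\varphi(z-x)/q_\nu(z)$ are continuous in $(x,\nu)$ and bounded in absolute value by $Ce^{C|z|}$. The same holds for the first two $x$-derivatives of the latter.

Consequently, $L(\nu)$ and $G_\nu\in C^2(U)$ depend continuously on $\nu$. By the uniform law of large numbers, their empirical versions $\widehat L$ and $\widehat G_\nu$ converge uniformly in $\nu$. For population EM, remove the hats below.

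Let $c_1,\dots,c_6$ be the atoms of $\mu^\circ$. By (10), there is an open neighborhood $\mathcal O$ of $\mu^\circ$ in $\mathcal P(U)$ such that, with probability tending to one, every $\nu\in\mathcal O$ satisfies

$$
\nabla^2\log\widehat G_\nu\preceq-aI\ \text{ on }U,\qquad |\nabla\log\widehat G_\nu(c_i)|\le a\rho\ \text{ for all }i.
$$

The mean update $S(x)=x+\nabla\log\widehat G_\nu(x)$ has a covariance matrix as its Jacobian. Hence $0\preceq\nabla S\preceq(1-a)I$ on $U$. If $|x-c_i|\le\rho$, then

$$
|S(x)-c_i|\le(1-a)\rho+a\rho=\rho .
$$

One EM step therefore maps $\mathcal O$ into $\mathcal P(U)$.

By compactness and uniqueness of the minimizer, there is $\tau>0$ such that $L\ge\Delta+4\tau$ on $\mathcal P(U)\setminus\mathcal O$. With probability tending to one, we also have $|\widehat L-L|\le\tau$ on $\mathcal P(U)$.

Suppose the iterate $\nu_t$ lies in $\mathcal P(U)$. Monotonicity of EM gives

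$$
L(\nu_t)\le\widehat L(\nu_t)+\tau\le\widehat L(\nu_0)+\tau<\Delta+3\tau .
$$

So $\nu_t\in\mathcal O$, and $\nu_{t+1}\in\mathcal P(U)$. Induction completes the proof. None of the events or constants depends on $K$. ∎

## C Proof of Theorem 4.1

### C.1 Definitions and Notation

Constants depend only on $(d,\beta,B)$ and any indicated subscripts. Rescale space by $1/h$, and let $\mathbb T$ be the torus of side $1/h$. We write $p(z)$ for the periodic function $p(hz)$ on $\mathbb R^d$. Thus

$$
c\le p\le C,\qquad |\nabla^k\log p|\le Ch^k\quad(1\le k\le\beta).
$$

Let $j$ range over all periodic copies of the rescaled centers. Define

$$
\xi_j=z-x_j,\qquad N(z)=\sum_je^{-|\xi_j|^2/2},\qquad r_j(z)=\frac{e^{-|\xi_j|^2/2}}{N(z)},
$$

$$
N_j=N(x_j),\qquad \psi=\log N,\qquad v=\nabla\log p-\nabla\psi .
$$

The fitted density at $hz$ is $q(z)=N(z)/((2\pi)^{d/2}Kh^d)$. Unmarked integrals are over $\mathbb R^d$.

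If a unit ball contains $k$ centers, each of them has $N_j\ge e^{-2}k$. Therefore

$$
\sum_{j:\,|x_j-y|\le1}\frac1{N_j}\le e^2\qquad\text{for every }y.\tag{11}
$$

We also use the identity

$$
\sum_jr_j(z)e^{-t\cdot\xi_j}=\exp\big(\psi(z+t)-\psi(z)+|t|^2/2\big).\tag{12}
$$

It shows that $\sum_jr_j(-\xi_j)^\alpha=M_\alpha[\psi]$, a universal polynomial in the derivatives of $\psi$ of orders $1,\dots,|\alpha|$. Conversely, those derivatives are polynomials in these moments. In particular,

$$
\sum_jr_j\xi_j=-\nabla\psi,\qquad \sum_jr_j\xi_j\xi_j^\top=I+\nabla^2\psi+\nabla\psi\nabla\psi^\top.\tag{13}
$$

### C.2 Consequences of Stability for One Center

**Lemma C.1.** There is a constant $N_*$ such that every center with $N_j\ge N_*$ satisfies

$$
r_j(z)\le\frac C{N_j}e^{-c|\xi_j|},\tag{14}
$$

$$
\int p\,r_j\,v=0,\qquad \int p\,r_j\,\xi_j\cdot v\le\frac C{N_j}\int p\,r_j.\tag{15}
$$

*Proof.* Up to an additive constant and a positive factor, the loss is $-\int_{\mathbb T}p\log N$. Write $l\sim j$ when $x_l$ is a periodic copy of $x_j$. After unfolding the torus, (3) becomes

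$$
\int p\,r_j\xi_j=0,\qquad \int p\,r_j(|\xi_j|^2-d)\le\int_{\mathbb T}p\,\Big|\sum_{l\sim j}r_l\xi_l\Big|^2 .
$$

A Gaussian sum over a cubic lattice of spacing at least one is at most $C$ times its largest term. Hence $\sum_{l\sim j}r_l\le C\max r_j$, and Cauchy–Schwarz gives

$$
\int p\,r_j(|\xi_j|^2-d)\le C(\max r_j)\int p\,r_j|\xi_j|^2.\tag{16}
$$

We bound $\max r_j$ by the argument behind Fradelizi's (1997) centroid inequality. The function $r_j$ is log-concave, because $-\log r_j$ is a log-sum-exp of affine functions. It has Gaussian tails, because $N$ is positive and periodic. Let $z_*$ maximize $r_j$. Concavity and integration by parts give

$$
\int r_j\log\frac{r_j(z_*)}{r_j}\le\int\nabla r_j\cdot(z_*-z)=d\int r_j .
$$

The probability density $m_j\propto p\,r_j$ has mean $x_j$ and is within constant factors of $r_j/\int r_j$. By Jensen's inequality,

$$
\log\frac{r_j(z_*)}{r_j(x_j)}\le\int m_j\log\frac{r_j(z_*)}{r_j}\le C .
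$$

Since $r_j(x_j)=1/N_j$, we obtain $\max r_j\le C/N_j$. For $N_j\ge N_*$ with $N_*$ large, (16) now yields

$$
\int m_j|\xi_j|^2\le d+C/N_j.\tag{17}
$$

Every isotropic log-concave density on $\mathbb R^d$ is at most $C_de^{-c_d|z|}$ (Kim and Samworth, 2016, Theorem 2). Its maximum is at least $c_d'$ by Chebyshev's inequality. By (17), the log-concave density $r_j/\int r_j$ has bounded second moment about $x_j$. An affine change of variables therefore gives $r_j\le C(\max r_j)e^{-c|\xi_j|}$, proving (14).

Finally, $\nabla(pr_j)=pr_j(v-\xi_j)$. Integrating $\nabla(pr_j)$ and $\operatorname{div}(pr_j\xi_j)$ gives

$$
\int pr_jv=\int pr_j\xi_j=0,\qquad \int pr_j\,\xi_j\cdot v=\int pr_j(|\xi_j|^2-d).
$$

Together with (17), these prove (15). ∎

**Lemma C.2.** Wherever $N\ge1$, and for every $k\ge1$,

$$
\sum_jr_j|\xi_j|^k\le C_k,\qquad |\nabla^k\psi|\le C_k .
$$

At every $z$, and for every $j$, we also have $|\nabla\psi(z)|\le C(1+|\xi_j|)$.

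*Proof.* By (11) and (14), centers with $N_l\ge N_*$ contribute at most $C_k$ to the moment at any point. By (11), each unit ball contains at most $e^2N_*$ of the other centers, so these contribute at most $C_k/N(z)$. The derivative bounds follow from (12).

For the last claim, use (13). Centers with $|\xi_l|\le2|\xi_j|$ contribute at most $2|\xi_j|$ to the first moment. For the remaining centers with $N_l<N_*$, we have $r_l\le e^{(|\xi_j|^2-|\xi_l|^2)/2}\le e^{-3|\xi_l|^2/8}$, so their total contribution is bounded. ∎

### C.3 The Centers Cover the Torus

**Lemma C.3.** If $h\le h_0$ and $K\ge Ch^{-d-2}$, then $cKh^d\le N\le CKh^d$ everywhere.

*Proof.* Choose $h_0$ so that $h_0^{-2}\ge\max(N_*,1)$.

*Step 1: a local inequality.* Fix $y$, let $B_R=B(y,R)$, and set

$$
J(R)=\frac1{|B_R|}\int_{B_R}|\nabla\psi|^2+h^2+R^{-4}.
$$

We claim that if $R\ge1$ and $N\ge h^{-2}$ on $B_{3R}$, then

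$$
J(R)\le C\big(R^{-1}J(3R)^{3/4}+h^2\big).\tag{18}
$$

Let $0\le\chi\le1$ equal one on $B_R$, be supported in $B_{2R}$, and satisfy $|\nabla^k\chi|\le CR^{-k}$ for $k=1,2$. Define

$$
W=\sum_jr_j\big(\chi(x_j)\xi_j+\nabla\chi(x_j)\big).
$$

Only centers with $N_j\ge h^{-2}$ occur in this sum. By (15), (14) and (11),

$$
\int p\,W\cdot v\le C\sum_{x_j\in B_{2R}}N_j^{-2}\le Ch^2R^d .
$$

By (11), (14) and the last claim of Lemma C.2, the integral outside $B_{3R}$ has absolute value at most $CR^de^{-cR}$. Inside $B_{3R}$, Taylor expansion at $z$, Lemma C.2 and (13) give

$$
W=-\chi\nabla\psi-\big(\nabla^2\psi+\nabla\psi\nabla\psi^\top\big)\nabla\chi+O(R^{-2}).
$$

The first term satisfies $-\chi\nabla\psi\cdot v\ge\frac12\chi|\nabla\psi|^2-Ch^2$.

For the second term, integrate $|\nabla^2\psi|^2$ by parts against a cutoff that equals one on $B_{2R}$ and is supported in $B_{3R}$. The first three derivatives of $\psi$ are bounded there, so

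$$
\int_{B_{2R}}\big(|\nabla^2\psi|^2+|\nabla\psi|^4\big)\le C\int_{B_{3R}}|\nabla\psi|\le CR^dJ(3R)^{1/2}.
$$

Also, $\int_{B_{3R}}|v|^2\le CR^dJ(3R)$. Cauchy–Schwarz now gives

$$
J(R)\le C\big(R^{-1}J(3R)^{3/4}+R^{-2}J(3R)^{1/2}+R^{-4}+h^2\big).
$$

Since $R^{-1}\le3J(3R)^{1/4}$, this proves (18).

*Step 2: iteration.* Suppose $N\ge h^{-2}$ on $B_{27R}$. Lemma C.2 gives $J(27R)\le C$. Apply (18) three times, using $R^{-1}h^{3/2}\le R^{-4}+h^2$:

$$
J(9R)\le C(R^{-1}+h^2),\qquad J(3R)\le C(R^{-7/4}+h^2),\qquad J(R)\le C(R^{-37/16}+h^2).
$$

By the Poincaré inequality, the mean oscillation of $\psi$ on $B_R$ is at most

$$
C\big(R^{-5/32}+Rh\big).\tag{19}
$$

*Step 3: a chain of balls.* Let $z_0$ maximize $N$. Let $z_1$ satisfy $|z_1-z_0|\le\sqrt d/h$, and suppose $N\ge h^{-2}$ on $B(z_0,|z_1-z_0|)$.

For $y$ on the segment from $z_0$ to $z_1$, put $R(y)=\min(|y-z_0|,|y-z_1|)/27$. Traverse the part of the segment where $R(y)\ge1$ in steps of length $R(y)/2$. Estimate (19) applies to each ball $B(y,R(y))$. Consecutive balls have comparable radii and overlap in a fixed fraction of their volume. Their averages of $\psi$ therefore differ by at most a constant times (19).

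Only a bounded number of these balls have radius in any one dyadic range, and all radii lie in $[1,\sqrt d/h]$. Summing (19) bounds the total change by $C$. The two end pieces have bounded length and are covered by $|\nabla\psi|\le C$, as is the case where the chain is empty. Hence

$$
N(z_1)\ge cN(z_0).\tag{20}
$$

The average of $N$ is $(2\pi)^{d/2}Kh^d$. If the constant in $K\ge Ch^{-d-2}$ is large enough, then $cN(z_0)>h^{-2}$. Were the set $\{N\le h^{-2}\}$ nonempty, its nearest point to $z_0$ would contradict (20). So this set is empty, and (20) holds throughout a period. Comparing with the average of $N$ proves the lemma. ∎

### C.4 Upper Bound for the Score Error

Write $\langle F\rangle=h^d\int_{\mathbb T}pF$ and $\|F\|^2=\langle|F|^2\rangle$. By Lemma C.3, Lemmas C.1 and C.2 now apply to every center and every point.

For any periodic family of vectors $(u_j)$, put $\bar u=\sum_jr_ju_j$. Summing (15) over one period and using (13) gives

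$$
\langle\bar u\cdot v\rangle=0,\qquad \langle-\nabla\psi\cdot v\rangle\le\frac C{Kh^d}.\tag{21}
$$

The second inequality balances a Fisher-type term against self-interaction. A similar decomposition appears in the particle analyses of Banerjee et al. (2025) and Balasubramanian (2026). From (21),

$$
\|v\|^2\le\frac C{Kh^d}+\|\nabla\log p-\bar u\|\,\|v\|.\tag{22}
$$

For $\beta=2$, the choice $u_j=\nabla\log p(x_j)$ gives $\|\nabla\log p-\bar u\|\le Ch^2$. For $\beta>2$, we correct this choice iteratively, in the spirit of Kruijer et al. (2010).

Let $S_k$ be the class of smooth periodic functions satisfying $|\partial^\alpha F|\le C_\alpha h^{\min(k+|\alpha|,\beta)}$ for all $\alpha$. Convolve $\log p$ with a fixed smooth compactly supported kernel of integral one whose moments of orders $1,\dots,\beta-2$ vanish. The result $V$ satisfies

$$
\nabla V\in S_1,\qquad |\nabla V-\nabla\log p|\le Ch^\beta .
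$$

Since $M_\alpha[V]\in S_0$, the operator

$$
AF=\sum_{1\le|\alpha|\le\beta-2}\frac{M_\alpha[V]}{\alpha!}\,\partial^\alpha F
$$

maps $S_k$ into $S_{k+1}$. Thus $u=\sum_{i=0}^{\beta-2}(-A)^i\nabla V$ lies in $S_1$ and satisfies $(I+A)u=\nabla V+O(h^\beta)$.

Take $u_j=u(x_j)$. Taylor expansion and Lemma C.2 give

$$
\bar u=\sum_{|\alpha|\le\beta-2}\frac{M_\alpha[\psi]}{\alpha!}\,\partial^\alpha u+O(h^\beta).
$$

Comparing this with $(I+A)u$, we find

$$
|\bar u-\nabla\log p|\le Ch^\beta+Ch^2\sum_{k=1}^{\beta-2}|\nabla^k(\psi-V)|.
$$

All positive-order derivatives of $F=\psi-V$ are bounded. For $1\le k\le n+1$, Hölder's inequality on Fourier coefficients gives

$$
\|\nabla^kF\|\le C\|\nabla F\|^{1-(k-1)/n}\,\|\nabla^{n+1}F\|^{(k-1)/n}.
$$

Taking $n=\beta^2$ yields $\|\nabla^kF\|\le C(\|v\|+h^\beta)^{1-2/\beta}$ for $k\le\beta-2$. By Young's inequality,

$$
\|\bar u-\nabla\log p\|\le Ch^\beta+Ch^2(\|v\|+h^\beta)^{1-2/\beta}\le\tfrac12\|v\|+C'h^\beta .
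$$

For every $\beta\ge2$, inequality (22) therefore gives

$$
\|v\|^2\le C\Big(h^{2\beta}+\frac1{Kh^d}\Big).\tag{23}
$$

### C.5 Upper Bound for the KL Error

The Poincaré inequality on $\mathbb T$ would lose a factor $h^{-2}$. We avoid this by using stationarity again, with a test field that solves a divergence equation.

Let $\ell=\log(q/p)$ and $\ell_0=\ell-\langle\ell\rangle$, so that $v=-\nabla\ell$. Solve $\operatorname{div}\nabla\zeta=p\,\ell_0$ on $\mathbb T$, and set $b=\nabla\zeta/p$. Integration by parts gives $\|\ell_0\|^2=\langle b\cdot v\rangle$.

Fourier series give $\|\nabla^2\zeta\|\le C\|\ell_0\|$ and $\|\nabla\zeta\|\le Ch^{-1}\|\ell_0\|$. Since $|\nabla(1/p)|\le Ch$, it follows that $\|\nabla b\|\le C\|\ell_0\|$.

Let $b_j$ be the average of $b$ on $B(x_j,1)$, and let $\bar b=\sum_jr_jb_j$. By Jensen's inequality, (14) and (11),

$$
|b(z)-\bar b(z)|^2\le C\int e^{-c|t|}\,|b(z+t)-b(z)|^2\,dt .
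$$

Integrating in $z$ gives $\|b-\bar b\|\le C\|\nabla b\|$. By the first identity in (21),

$$
\|\ell_0\|^2=\langle(b-\bar b)\cdot v\rangle\le C\|\ell_0\|\,\|v\|.
$$

Lemma C.3 implies $|\ell_0|\le C$. Since $\langle e^\ell\rangle=1$ and $\langle\ell_0\rangle=0$,

$$
\mathrm{KL}(p\|q_x)=-\langle\ell\rangle=\log\langle e^{\ell_0}\rangle\le C\|\ell_0\|^2\le C'\|v\|^2 .
$$

Together with (23), this proves Theorem 4.1. ∎

## D Remaining Proofs

### D.1 Proof of Corollary 3.2

Take $m$ independent copies of the planar density, and a standard Gaussian in the remaining $d-2m$ coordinates. Fit the measure $(\mu^\circ)^{\otimes m}\otimes\delta_0$, which has $6^m$ atoms.

Its gradient function is the product of $m$ planar gradient functions, so it is at most one on $U^m\times\mathbb R^{d-2m}$. Lemma 2.2 gives local minimality for every representation with positive weights. The loss is $m\Delta$ because KL divergence is additive over products. ∎

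### D.2 Proof of Corollary 4.2

The loss is real analytic on a compact torus. Gradient descent with the stated step size has an accumulation point, and therefore converges to a critical point by the Łojasiewicz argument (Absil et al., 2005).

For a $C^2$ function and a step size below the reciprocal of its gradient's Lipschitz constant, the initializations converging to a critical point with a negative Hessian eigenvalue form a null set (Lee et al., 2019). The limit is thus stable for almost every initialization.

Finally, $Kh^{d+2}=h^{2-2\beta}\to\infty$, so Theorem 4.1 applies for large $K$. Both terms in (4) equal $K^{-2\beta/(2\beta+d)}$. ∎

### D.3 Proof of Proposition 5.1

Let $\omega=\lceil h^{-1}\sqrt{\beta\log(1/h)}\rceil$ and $p(z)=1+\frac12\omega^{-\beta}\cos(2\pi\omega z_1)$. Then $\|\log p\|_{C^\beta}\le B(\beta)$. For every $q=\varphi_h*\mu$,

$$
\Big|\int q\cos(2\pi\omega z_1)\Big|\le e^{-2\pi^2\omega^2h^2}\le h^{2\pi^2\beta},\qquad \int p\cos(2\pi\omega z_1)=\tfrac14\omega^{-\beta}.
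$$

For small $h$, this gives $\|p-q\|_1\ge\omega^{-\beta}/8$. Pinsker's inequality completes the proof. ∎
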